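# ON THE EXACT GAIN OF AKAIKE'S ACCELERATION PROCEDURE FOR THE OPTIMUM GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

In this paper we determine how much the acceleration procedure recommended by Akaike [1] can improve the worst-case rate of the optimum gradient method, that is, of steepest descent with exact line search.

Let $F(x)=\frac12(x-x^*,H(x-x^*))$, where $H$ is symmetric positive definite with condition number at most $\kappa>1$. Write $F_k$ and $\zeta_k$ for the value and the gradient at $x_k$. By Kantorovich's inequality a gradient step multiplies $F$ by at most
$$K=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
The procedure has a parameter $\delta\in(0,1)$. If $k\ge2$ and the cosine of the angle between $\zeta_{k-2}$ and $\zeta_k$ exceeds $\delta$, then $x_{k+1}$ minimizes $F$ on the line through $x_{k-2}$ and $x_k$. Otherwise a gradient step is taken. The iteration stays at $x^*$ if it gets there.

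Define the *gain* $\Gamma(\delta,\kappa)$ as the supremum of the $g$ for which $F_k\le CK^{gk}F_0$ holds with $C$ independent of $k$, $H$, $x_0$ and the dimension. The unaccelerated method has gain 1, and the conjugate gradient method has gain of order $\sqrt\kappa$. Put
$$\rho\log\rho=\rho+1,\qquad G=1+\rho=4.5911\ldots$$
We prove the following.

* $\Gamma(\delta,\kappa)\le G$ for every $\delta$ and $\kappa$. A matrix of order four shows this. The same bound holds if the acceleration step is inserted with any fixed period (Theorem 3).
* $\Gamma(\delta,\kappa)\to G$ as $\delta\to1$, uniformly for $\kappa\ge1/(1-\delta)$ (Theorem 4). Consequently
$$\lim_{\kappa\to\infty}\ \sup_{0<\delta<1}\Gamma(\delta,\kappa)=G .$$
* On the larger class of 1-strongly convex functions with $\kappa$-Lipschitz gradient, the gain is at most $2/(1+\delta)$, which tends to 1 as $\delta\to1$ (Theorem 5).

These are worst-case statements in exact arithmetic. They do not give the limiting rate for a typical starting point.

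The acceleration step is due to Forsythe and Motzkin [5] and was tried numerically in [4]. Akaike justified it by his theorem on the two limiting directions. That theorem has since been carried much further: see Yu [14] for the rate from almost every start, and Colbrook, Stepaniants and Townsend [2] for the $s$-step method. Pronzato, Wynn and Zhigljavsky [9] found that switching between $s=1$ and $s=2$ can give much faster convergence, and Shen, Li and Dai [12] proved linear convergence of a related periodic scheme. We know of no earlier result which bounds the gain of Akaike's procedure by a constant, or which shows that it stays away from 1 as $\kappa\to\infty$.

The number $\rho$ comes from an extremal problem which, for prescribed steps, also governs the stability of the projective Euler method of Gear and Kevrekidis [6]. Here the iterates choose both the steps and the moments of acceleration, and the main work is to show that no orbit can do worse than our example. We borrow the passage to invariant measures from ergodic optimization [8], and the logarithmic potential of the reciprocal steps from [10].

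As in [1], we first study transformations of probability distributions (§ 1) and then apply the results (§ 2).

## § 1. Two successive transformations of probability distribution.

All distributions have compact support on the real line. Let $s=1$ or $2$, and let $P$ have more than $s$ points in its support. Denote by $\pi_s$ its monic orthogonal polynomial of degree $s$, and put
$$N_s=\int\pi_s^2\,dP,\qquad d(T_sP)=N_s^{-1}\pi_s^2\,dP .$$
The zeros of $\pi_s$ are simple and interior to the convex hull of the support, and $\pi_s$ has the least norm among monic polynomials of degree $s$.

The map $T_1$ is Akaike's transformation. We write $m,V$ for the mean and variance of $P$, and use one or two primes for those of $T_1P$ or $T_1^2P$. Put
$$\sigma(P)=1-V/V' .$$
The maps $T_s$ commute with affine changes of variable, and $\sigma$ is invariant under them. For a two-point distribution $\sigma=0$.

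The first lemma is essentially known; compare [1, Lemma 2] and [2, Lemma 2.1].

LEMMA 1. *If the support of $P$ has at least three points, then*
$$\pi_2=(\lambda-m)(\lambda-m')-V,\qquad N_2=\sigma VV' .$$
*If moreover $P$ is carried by $[0,1]$, then*
$$V\le mm',\qquad V\le(1-m)(1-m'),\qquad |m''-m|\le\sigma .$$

PROOF. We have $\int(\lambda-m)(\lambda-m')dP=V$ and $\int(\lambda-m)^2(\lambda-m')dP=0$. So the stated polynomial is orthogonal to $1$ and $\lambda-m$, and its squared norm is $VV'-V^2$. The first two inequalities say that $\pi_2(0)\ge0$ and $\pi_2(1)\ge0$. The third follows from
$$VV'(m''-m)=\int(\lambda-m)(\pi_2+V)^2dP=\int(\lambda-m)\pi_2^2\,dP .\qquad\square$$

LEMMA 2. *If $P$ is carried by $[0,1]$ and $r$ is a zero of $\pi_s$, then $N_s\le\min(r,1-r)$ and $(T_sP)([0,r))\ge N_s$.*

PROOF. Write $\pi_s=(\lambda-r)p$, so that $|p|\le1$ on $[0,1]$. Since $(\lambda-1)p$ is monic of degree $s$,
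$$N_s=\int p^2(r-\lambda)(1-\lambda)\,dP\le\int_{[0,r)}|\pi_s|\,dP .$$
The last integral is at most $r$. By Schwarz's inequality it is also at most $\{N_s\,(T_sP)([0,r))\}^{1/2}$. Reflection gives $N_s\le1-r$. $\square$

We are interested in sequences in which $T_2$ is applied when $\sigma$ is below a threshold $\eta$, and $T_1$ otherwise. We begin with a periodic one.

For $h>0$ let $Q_t$ be the symmetric distribution on $\{\pm1,\pm e^{-h/2}\}$ for which the mass of the inner pair is $e^{h-t}$ times that of the outer pair.

THEOREM 1. *Let $n\ge2$ be an integer, put $X=nh/2$, and suppose that*
$$\log\rho\le X\le\log\rho+h/2. \tag{1}$$
*Then $T_1^{\,n-2}Q_{2h-X}=Q_X$ and $T_2Q_X=Q_{2h-X}$, and the variance $V$ of $Q_X$ satisfies*
$$n-2+\frac2{1-V}=n+\frac{2(e^X+1)}{e^h-1}<Gn. \tag{2}$$
*For every $\eta\in(0,1)$ we can choose $n,h$ satisfying (1) so that $\sigma<\eta$ at $Q_X$ and $\sigma>\eta$ at all other members of this cycle.*

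PROOF. Put $z=e^{-h}$ and $R=e^{h-t}$. For $Q_t$ we have $m=0$, $V=(1+Rz)/(1+R)$ and $\pi_2=\lambda^2-V$. Thus $T_1$ changes $R$ into $Rz$, and $T_2$ changes it into $R(V-z)^2/(1-V)^2=1/R$. Therefore
$$T_1Q_t=Q_{t+h},\qquad T_2Q_t=Q_{2h-t},\qquad \sigma(Q_t)=\frac{R(1-z)^2}{(1+R)(1+Rz^2)}=\frac{\cosh h-1}{\cosh h+\cosh t}.$$
This gives the cycle, and the formula for $V$ gives the equality in (2). By (1),
$$2(e^X+1)\le2e^{h/2}(\rho+1)=2e^{h/2}\rho\log\rho\le\rho nh\,e^{h/2}<\rho n(e^h-1),$$
which gives the inequality.

Given $\eta$, define $h$ by $\sigma(Q_{\log\rho})=\eta$. The left side increases from 0 to 1 with $h$. If $h\le\log\rho$, let $n$ be the least integer with $nh/2>\log\rho$. Then (1) holds and $\sigma(Q_X)<\eta$, while the other members of the cycle have $|t|\le X-h<\log\rho$. If $h>\log\rho$, replace $h$ by $\log\rho$ and take $n=2$. $\square$

To show that this example is asymptotically extremal, we consider all stationary sequences.

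An *$\eta$-process* is a stationary random sequence $(P_k,s_k)_{k\ge0}$, with $s_k\in\{1,2\}$, which satisfies the following conditions, the first two almost surely.

(a) All $P_k$ have the same non-random support $\Lambda$, with $\{0,1\}\subsetneq\Lambda\subset[0,1]$.

(b) $P_{k+1}=T_{s_k}P_k$. Moreover $\sigma(P_k)\ge\eta$ if $s_k=1$, and $\sigma(P_k)\le\eta$ if $s_k=2$.

(c) The nonnegative variable $Y=-\log N_{s_0}(P_0)$ has finite mean.

We write $\pi$ for the polynomial $\pi_{s_0}$ of $P_0$, and $\sum_r$ for a sum over its zeros. We put $f=\Pr(s_0=2)$, and let $m_k,V_k,\sigma_k$ refer to $P_k$.

We shall use the following fact, which is proved by truncation: if real random variables $X_0,X_1$ have the same law and $(X_1-X_0)^+$ is integrable, then $E(X_1-X_0)=0$.

LEMMA 3. *For an $\eta$-process,*
$$EY=-2E\sum_r\log r=-2E\sum_r\log(1-r), \tag{3}$$
$$E\sum_r\log|1-\lambda/r|\ge0\qquad(\lambda\in\Lambda). \tag{4}$$

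PROOF. Let $B$ be a neighborhood in $[0,1]$ of $\lambda\in\Lambda$, and let $X_k=\log P_k(B)$. Then
$$X_1-X_0\le Y+\sup_B\log\pi^2\le Y,$$
so $E(X_1-X_0)=0$. Shrinking $B$, we obtain by monotone convergence
$$E\{Y+\log\pi(\lambda)^2\}\ge0 .$$
Both assertions follow if equality holds here for $\lambda=0$ and $\lambda=1$. By reflection it is enough to treat $\lambda=0$.

Take $B=[0,\xi]$, and let $r_1$ be the least zero of $\pi$. If $r_1\le\xi$, Lemma 2 gives $X_1-X_0\ge-Y$. If $r_1>\xi$, then
$$X_1-X_0\ge Y+\log\pi(\xi)^2\ge Y+\log\pi(0)^2+4\log(1-\xi/r_1).$$
Take expectations, average over $0<\xi<t$, and let $t\to0$. The quantity $t^{-1}\int_0^{\min(t,r_1)}\log(1-\xi/r_1)\,d\xi$ lies in $[-1,0]$ and tends to 0, and $|\log\pi(0)^2|\le4Y$ by Lemma 2. Dominated convergence gives $0\ge E\{Y+\log\pi(0)^2\}$. $\square$

For $\mu>0$ define $Z\ge0$ and $L$ by
$$e^{-\mu Z}=\min_p\frac{\int p^2(\lambda+\mu)^{-1}dP_0}{\int(\lambda+\mu)^{-1}dP_0},\qquad L=\sum_r\ell(r),\qquad \ell(r)=\frac1\mu\log\Big(1+\frac\mu r\Big).$$
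Here $p$ ranges over the polynomials of degree at most $s_0$ with $p(-\mu)=1$. By orthogonality the minimum is attained at $\pi/\pi(-\mu)$. Note that $1/(r+\mu)\le\ell(r)\le1/r$. In § 2, $\mu Z$ will be the decrease of $\log F$.

LEMMA 4. *We have $EZ=2EL$. If $\mu\le1$, then*
$$Y\le\mu Z+\log(2Z)-2\sum_r\log(r+\mu). \tag{5}$$

PROOF. Let $w_k=\int\mu(\lambda+\mu)^{-1}dP_k$, so that $\mu/(1+\mu)\le w_k\le1$. By the definition of $P_1$,
$$\mu Z=Y+2\sum_r\log(r+\mu)+\log w_0-\log w_1. \tag{6}$$
The first assertion follows from (3) and stationarity. Next take $p=(1-\lambda)/(1+\mu)$. Since $p^2\le p$ on $[0,1]$,
$$e^{-\mu Z}\le1-\frac{\mu}{(1+\mu)w_0}.$$
Hence $1/w_0\le(1+\mu)Z\le2Z$, and (5) follows from (6). $\square$

THEOREM 2. *For every $\varepsilon\in(0,1)$ there is $\eta_0>0$ such that, whenever $0<\mu\le\eta\le\eta_0$, every $\eta$-process satisfies*
$$EL\ge(2G-\varepsilon)(1+2f).$$

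PROOF. Suppose that the inequality fails along a sequence of processes with $0<\mu\le\eta\to0$. Then $EL<28$ and $EZ<56$. Limits are taken along this sequence, and we pass to subsequences and discard initial terms as needed. The positive constants $a,M,c_i$ do not depend on the term.

We shall find a gap in $\Lambda$ near 0. The gap forces $T_2$ to be so rare that $\sigma$ must stay above $\eta$ for about $1/\eta$ consecutive steps, and this will prove impossible.

*(i) The limiting means.* By (5),
$$0\le Y\le\mu Z+\log(1+2Z)+4\log(1+L).$$
As $E\mu Z\to0$, the variables $Y$ are uniformly integrable. When $s_0=2$, Lemma 1 gives $Y\ge\log(1/\eta)$. Hence $f\to0$ and $E(Y;s_0=2)\to0$.

Let $(m_0,m_1,V_0)$ converge in law to $(\tilde m,\tilde m',\tilde V)$. Then $\tilde m$ and $\tilde m'$ have the same law. By Lemma 2 each logarithm in (3) is at most $Y$ in modulus, so (3) passes to the limit:
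$$E\log\tilde V=2E\log\tilde m=2E\log(1-\tilde m)>-\infty .$$
But Lemma 1 gives $\tilde V\le\tilde m\tilde m'$ and $\tilde V\le(1-\tilde m)(1-\tilde m')$. Both must therefore be equalities almost surely, and so
$$\tilde m'=1-\tilde m,\qquad\tilde V=\tilde m(1-\tilde m)>0 .$$
In particular $E\tilde m=\frac12$, and $E(1/\tilde m)\ge2$. Fatou's lemma gives $E(1/\tilde m)\le28$, so $E(1/\tilde V)=2E(1/\tilde m)$ is finite.

*(ii) A gap in the support.* Choose $a\in(0,\frac12)$ with $G\,E(1/\tilde m;\tilde m>a)>2G-\varepsilon/4$. Put
$$A=E\sum_{r>a}\ell(r),\qquad B=E\sum_{r\le a}\ell(r).$$
Eventually $GA\ge2G-\varepsilon/4$ and $A+B\le2G-3\varepsilon/4$. Thus $\rho A-B\ge\varepsilon/2$.

The tangent to the logarithm at $\rho$ gives
$$\log|1-y|\le y/\rho\qquad(y>0).$$
Let $\lambda\in\Lambda$ and $0<\lambda\le a$. For every $r$ we have
$$\log\Big|1-\frac\lambda r\Big|=\mu\ell(r)+\log\Big|1-\frac{\lambda+\mu}{r+\mu}\Big|\le\Big(\frac\lambda\rho+2\mu\Big)\ell(r).$$
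For $r>a$ we have the better bound $-\lambda\ell(r)$. So (4) gives $0\le-\lambda A+(\lambda/\rho+2\mu)B$. It follows that
$$\Lambda\subset[0,M\mu]\cup(a,1],\qquad M=112\rho/\varepsilon. \tag{7}$$

*(iii) The frequency of $T_2$.* Let $s_0=2$, with zeros $r_1<r_2$.

Suppose first that $r_1\le a/2$. By (7), $\lambda\le M\mu+(4/a)(\lambda-r_1)^2$ on $\Lambda$. Put $J=\int(\lambda-r_2)^2dP_0\ge V_0$. Variances on $[0,1]$ are at most $\frac14$, so $N_2\le\eta J/4$. Orthogonality gives
$$r_1J=\int\lambda(\lambda-r_2)^2dP_0\le M\mu J+4N_2/a\le(M+1/a)\eta J .$$
Hence $L\ge1/(r_1+\mu)\ge c_1/\eta$.

If $r_1>a/2$, then (5) gives
$$\log(1/\eta)\le\mu Z+\log(2Z)+4\log(2/a).$$
Considering separately $\mu Z\ge1$ and $\mu Z<1$, we get $Z\ge c_2/\eta$. Since $EL$ and $EZ$ are bounded,
$$f\le c_3\eta. \tag{8}$$

Call a maximal block of consecutive indices with $s_k=1$ a *run*. Suppose that a property of the sequence shifted by $k$ implies $s_k=1$, and almost surely holds for at most $j$ indices $k$ of each run. Then its probability is at most $fj$. Indeed the first $N$ indices meet at most $1+Nf$ runs on average, and we may let $N\to\infty$.

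In a run we have
$$\log V_{k+1}-\log V_k\ge\sigma_k\ge\eta. \tag{9}$$
Thus $\log V_k$ lies in a given interval of length $\theta$ for at most $1+\theta/\eta$ indices of each run. By (8) the corresponding probability is at most $c_3(\eta+\theta)$. Consequently *the law of $\tilde V$ has no atoms.*

*(iv) The limiting support.* Let $\Lambda\to\Lambda_\infty$ in the Hausdorff metric, and put
$$u(y)=E\log|1-y/\tilde V| .$$
In (4) the terms with $s_0=2$ contribute at most $2E(Y;s_0=2)\to0$. In the others write $\log|1-\lambda/m_0|=\log|m_0-\lambda|-\log m_0$. The first part is nonpositive and jointly upper semicontinuous, and the second is uniformly integrable. Hence $E\log|1-\lambda/\tilde m|\ge0$ on $\Lambda_\infty$. As $\tilde m$ and $1-\tilde m$ have the same law, this says
$$u(\lambda(1-\lambda))\ge0\qquad(\lambda\in\Lambda_\infty). \tag{10}$$

The function $y^{-1}\log|1-y/\tilde V|$ is at most $1/\tilde V$, and tends to $-1/\tilde V$ as $y\downarrow0$. By Fatou's lemma $u(y)<0$ for all small $y>0$. So $S=\Lambda_\infty\setminus\{0,1\}$ is compact, possibly empty.

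There is a point $v>0$ of the support of $\tilde V$ with $u(2v)<0$. If that support contains 0, take any sufficiently small positive point of it. Otherwise take its least point. Then $\tilde V>v$ almost surely, because there are no atoms, and so $|1-2v/\tilde V|<1$.

Put $q(\lambda)=1-\lambda(1-\lambda)/v$. We have $q=1$ only at 0 and 1, and (10) excludes $q=-1$ on $\Lambda_\infty$. Therefore, for some $b\in(0,1)$, the set $S$ is covered by the relatively open subsets
$$S_-=\{q^2<b^2\},\qquad S_+=\{q^2>b^{-2}\}$$
of $[0,1]$. There are then numbers $\xi>0$, tending to 0, such that
$$\Lambda\subset[0,\xi]\cup S_-\cup S_+\cup[1-\xi,1]. \tag{11}$$

*(v) A run which is too long.* Choose $m_*$ in the support of $\tilde m$ with $m_*(1-m_*)=v$, and let $d=\frac12\min(m_*,1-m_*)$. Fix a small $\theta\in(0,d/6)$. Call $k$ *good* if $s_k=1$ and
$$|m_k-m_*|<\theta,\qquad|m_{k+1}-(1-m_*)|<\theta,\qquad|\log(V_k/v)|<\theta .$$
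The probability of this is bounded away from 0. By (8) and the counting in (iii), with positive probability some run contains good indices $k_1,k_2$ with $k_2-k_1\ge c_4/\eta$. Fix such a run.

Between these indices $|\log(V_k/v)|<\theta$, and $\sum_{k_1\le k<k_2}\sigma_k<2\theta$ by (9). By Lemma 1 the means $m_k$ are alternately within $3\theta$ of $m_*$ and of $1-m_*$. If $\theta$ was chosen small enough, the density
$$\frac{dP_{k+2}}{dP_k}=\frac{(\lambda-m_k)^2(\lambda-m_{k+1})^2}{V_kV_{k+1}}\qquad(k_1\le k\le k_2-2)$$
is so close to $q^2$ that it is at most $b$ on $S_-$ and at least $1/b$ on $S_+$. No probability exceeds 1. So for $k$ in the middle third of $[k_1,k_2]$,
$$P_k(S_-\cup S_+)\le b^{\lfloor(k-k_1)/2\rfloor}+b^{\lfloor(k_2-k)/2\rfloor}=o(\eta).$$

Let $\alpha_k,W_k^0$ be the mean and variance of $P_k$ conditioned on $[0,\xi]$, and $\beta_k,W_k^1$ those conditioned on $[1-\xi,1]$. In the middle third, Lemma 1, the minimal property of $\pi_2$ and (11) give
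$$\eta v^2e^{-2\theta}\le\sigma_kV_kV_{k+1}\le\int(\lambda-\alpha_k)^2(\lambda-\beta_k)^2dP_k\le W_k^0+W_k^1+o(\eta).$$
The sum of $W_k^0+W_k^1$ over the middle third is therefore bounded away from 0.

On the other hand, on $[1-\xi,1]$ the function $(\lambda-m_k)^2$ is at most 1 and has derivative at least $2d$. With moments taken under the conditional distribution,
$$\beta_{k+1}-\beta_k=\frac{\operatorname{Cov}(\lambda,(\lambda-m_k)^2)}{\operatorname{Mean}((\lambda-m_k)^2)}\ge2d\,W_k^1 .$$
In the same way $\alpha_k-\alpha_{k+1}\ge2d\,W_k^0$. Hence that sum is at most $\xi/d$, which tends to 0. This contradiction proves the theorem. $\square$

## § 2. Application to the accelerated optimum gradient method

Following [1], we attach to a nonzero gradient $\zeta$ the distribution $P$ whose masses are the squared components of $\zeta/\|\zeta\|$ in the eigenspaces of $H$. Then $F=\frac12\|\zeta\|^2\int\lambda^{-1}dP$. A gradient step replaces $\zeta$ by $(I-H/m)\zeta$, and $P$ by $T_1P$.

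Put $\eta=1-\delta^2$. Call $k$ a *base index* if the steps from $x_k$ and from $x_{k+1}$ are both gradient steps. Thus 0 is a base index. The next lemma includes the classical relation between the acceleration step and two conjugate gradient steps; see [11].

LEMMA 5. *Let $k$ be a base index with distribution $P$. Put $s=1$ if $\sigma(P)\ge\eta$, and $s=2$ otherwise. Unless the iteration terminates, the next base index is $k+2s-1$. Its gradient is $\pi_s(H)\zeta_k/\pi_s(0)$, and its distribution is $T_sP$.*

PROOF. We have $mm'\zeta_{k+2}=(\pi_2(H)+V)\zeta_k$. By Lemma 1 the cosine between $\zeta_k$ and $\zeta_{k+2}$ is $\sqrt{V/V'}$. So the test at $k+2$ succeeds exactly when $\sigma(P)<\eta$, and this settles the case $s=1$.

Let $s=2$. The line through $x_k$ and $x_{k+2}$ contains the point with gradient $\pi_2(H)\zeta_k/\pi_2(0)$. By orthogonality this point minimizes $F$ among all points with gradient $p(H)\zeta_k$, where $\deg p\le2$ and $p(0)=1$. Hence it is $x_{k+3}$.

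The test at $k+3$ fails, since $\zeta_{k+3}\perp\zeta_{k+1}$. Then $\zeta_{k+4}$ is orthogonal to $\zeta_{k+3}$. It is also orthogonal to $\zeta_k$, because $\pi_2$ is orthogonal to linear polynomials. Thus $\zeta_{k+4}\perp\zeta_{k+2}$, and the test at $k+4$ fails as well. $\square$

*The limit of the acceleration:*

THEOREM 3. *For every $\delta\in(0,1)$ and $\kappa>1$ there are a matrix $H$ of order four with condition number $\kappa$ and a point $x_0$ such that*
$$F_k>G^{-1}K^{Gj(k)}F_0\qquad(k\ge0),$$
*where $j(k)\le k$ is the number of gradient steps among the first $k$ steps. In particular $\Gamma(\delta,\kappa)\le G$. Such an example also exists if the test is replaced by an acceleration after every $n$ gradient steps, for any fixed $n\ge2$.*

PROOF. Take $n,h$ from the last part of Theorem 1. For a prescribed period $n$, take instead $h=(2/n)\log\rho$. Let $c=(\kappa+1)/(\kappa-1)=K^{-1/2}$, and let $H$ have the eigenvalues $c\pm1$ and $c\pm e^{-h/2}$. Start from the translate of $Q_{2h-X}$ by $c$. By Lemma 5 and its proof, the iteration repeats a cycle of $n$ gradient steps and one acceleration.

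Consider the part of $F$ belonging to the eigenvalues $c\pm1$. Each gradient step multiplies it by $K$. A whole cycle multiplies it by
$$K^{n-2}\Big(1+\frac{c^2-1}{1-V}\Big)^{-2}\ge K^{\,n-2+2/(1-V)}>K^{Gn}, \tag{12}$$
by Bernoulli's inequality and (2).

A pair of eigenvalues $c\pm y$ contributes $c/(c^2-y^2)$ times its mass to $\int\lambda^{-1}dP$. Initially the ratio of inner to outer mass is $e^{X-h}<\rho$. So the part considered is initially more than $F_0/G$. $\square$

Note 1. All tests in this example are decided by strict inequalities. For any finite number of steps, the bound therefore persists on an open set of matrices and starting points.

Note 2. Too strict a test loses the whole gain. By the left side of (12) and by (2),
$$\Gamma(\delta,\kappa)\le1+\frac{2\log\{1+Gn(c^2-1)/2\}}{n\log c^2},$$
and $n$ is of order $(1-\delta)^{-1/2}$ as $\delta\to1$. On the other hand $\Gamma\ge1$ for $\kappa\ge5$. Indeed, comparison with the Chebyshev polynomial shows that the three steps of a move $T_2$ multiply $F$ by at most $(2c^2-1)^{-2}\le K^3$. Hence $\Gamma\to1$ when $\kappa\to\infty$ and $\kappa^2(1-\delta)\to0$.

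*The guaranteed rate of convergence:*

THEOREM 4. *For every $\varepsilon\in(0,1)$ there is $\delta_0<1$ with the following property. If $\delta_0\le\delta<1$ and $\kappa\ge1/(1-\delta)$, there is $C=C(\varepsilon,\delta,\kappa)$ such that*
$$F_k\le C\,K^{(G-\varepsilon)k}F_0\qquad(k\ge0)$$
*in every dimension, for every $H$ with condition number at most $\kappa$ and every $x_0$.*

PROOF. Put $\mu=1/(\kappa-1)$. For $\delta\ge2/3$ we have $\mu\le(1-\delta)/\delta\le\eta$. Choose $\delta_0\ge2/3$ so that also $\eta\le\eta_0$, with $\eta_0$ as in Theorem 2.

Scale $H$ so that its spectrum lies in $[1,\kappa]$. For a distribution $P$ on this interval put
$$\phi(P,s)=\log\min_{\deg p\le s,\ p(0)=1}\frac{\int p^2\lambda^{-1}dP}{\int\lambda^{-1}dP},\qquad \psi(P,s)=\phi(P,s)+(2s-1)(G-\varepsilon)\log\frac1K .$$
These functions are bounded above and upper semicontinuous for weak convergence. They are finite exactly on the open set where $P$ has more than $s$ support points, and there $T_s$ and $\sigma$ are continuous. By Lemma 5, $\phi$ is the change of $\log F$ from one base index to the next.

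Suppose that no $C$ exists. Then there are problems and indices $k$ with $F_k/(K^{(G-\varepsilon)k}F_0)\to\infty$. Since $F$ decreases along the iteration, $k\to\infty$, and we may move $k$ back by at most two places to a base index. We obtain arbitrarily long sequences $(P_i,s_i)_{0\le i\le N}$ which obey Lemma 5 and satisfy
$$\sum_{i<N}\psi(P_i,s_i)\ge0 .$$

Extend each sequence arbitrarily to an infinite one, and take the uniform distribution on its first $N$ shifts. The space of sequences is compact and metrizable. A weak limit point of these distributions is stationary, and satisfies $E\psi(P_0,s_0)\ge0$ by semicontinuity. In particular $\phi(P_0,s_0)$ is finite almost surely. The sequences for which it is finite and (b) fails at index 0 form an open set, which has probability zero before the limit and hence in the limit. So (b) holds almost surely. Pass to an ergodic component for which (b) and $E\psi\ge0$ still hold.

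For each open interval $I$ with rational endpoints, the indicator of $P_k(I)>0$ is nonincreasing in $k$. By stationarity and ergodicity it is almost surely a constant. Thus the $P_k$ have a common non-random support. It has at least three points, since two points would give $\sigma=0$, $s_0=2$ and $\phi=-\infty$.

Let $[\lambda_-,\lambda_+]$ be the convex hull of this support, and map it onto $[0,1]$ by an increasing affine map. Then $-\phi$ becomes the quantity (6), with the parameter
$$\mu'=\frac{\lambda_-}{\lambda_+-\lambda_-}\ge\mu$$
in place of $\mu$. It differs from $Y$ by a bounded amount, so (c) holds and we have an $\eta$-process. Lemma 4 and Theorem 2 give
$$-E\phi=2E\sum_r\log(1+\mu'/r)\ge2E\sum_r\log(1+\mu/r)\ge4\mu(G-\varepsilon/2)(1+2f).$$
But $E\psi\ge0$ and $\log(1/K)=2\log(1+2\mu)\le4\mu$ give
$$-E\phi\le4\mu(G-\varepsilon)(1+2f).$$
This is a contradiction. $\square$

Note 3. The proof does not give explicit values of $\delta_0$ and $C$. We have not determined the gain when $1-\delta$ lies between the orders $\kappa^{-2}$ and $\kappa^{-1}$. For a fixed period we have proved only the bound of Theorem 3.

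*The non-linear case:*

The procedure makes sense for any 1-strongly convex function $F$ with $\kappa$-Lipschitz gradient and minimum value 0. A gradient step still multiplies $F$ by at most $K$, by a theorem of de Klerk, Glineur and Taylor [3]. Theorem 4, however, does not extend to this class.

THEOREM 5. *For every $\delta\in(0,1)$ and $\kappa>1$ there are such a function on $\mathbb R^4$ and a point $x_0$ with $F_0>0$ for which the test never succeeds and*
$$F_k\ge K^{2k/(1+\delta)}F_0\qquad(k\ge0).$$

PROOF. We interpolate a rotating orbit, a device used for the heavy-ball method in [7]. Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$, and let $U=\operatorname{diag}(1,-1,i)$. Define $\tau\in(0,1)$, $b>0$ and $x_k$ by
$$\frac\tau{1-\tau}=\frac{(1+\delta)(\kappa-1)}4,\qquad b^2=\frac{4(1-\delta)}{1+\delta},\qquad x_k=\tau^kU^k\Big(\frac{1+\tau}{1-\tau},\,1,\,b\Big).$$
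Put $y_k=\frac\tau{1-\tau}(I-U)x_k$ and $\Phi_k=\frac12(y_k,x_k)$.

By the interpolation theorem of [13], there is a convex $\Phi$ with $(\kappa-1)$-Lipschitz gradient, $\Phi(x_k)=\Phi_k$ and $\nabla\Phi(x_k)=y_k$, provided that for all $j,k$
$$\Phi_j-\Phi_k-(y_k,x_j-x_k)-\frac{\|y_j-y_k\|^2}{2(\kappa-1)}\ge0 .$$
(The theorem is stated for finite sets, and the Arzelà–Ascoli theorem extends it to sequences.) Since $U$ is orthogonal, the left side is $\tau/(1-\tau)$ times
$$\frac{1-\delta}8\|(I-U)(x_j-x_k)\|^2+\frac12\{(Ux_k,x_j)-(Ux_j,x_k)\}.$$
For even $j-k$ the second term vanishes. For odd $j-k$ it is $\pm b^2\tau^{j+k}$, while the first term is
$$\frac{1-\delta}8\{4(\tau^j+\tau^k)^2+2b^2(\tau^{2j}+\tau^{2k})\}\ge\frac{1-\delta}8(16+4b^2)\tau^{j+k}=b^2\tau^{j+k}.$$
So $\Phi$ exists.

Let $F=\Phi+\frac12\|x\|^2$. By continuity $F$ and its gradient vanish at 0. We have $F_k=\tau^{2k}F_0$ and
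$$(1-\tau)\zeta_k=x_k-x_{k+1}=\tau^kU^k\big(1+\tau,\ 1+\tau,\ b(1-i\tau)\big).$$
Successive gradients are orthogonal, so $x_{k+1}$ is the result of the exact line search from $x_k$. The cosine between $\zeta_k$ and $\zeta_{k+2}$ is
$$\frac{2(1+\tau)^2-b^2(1+\tau^2)}{2(1+\tau)^2+b^2(1+\tau^2)}<\frac{4-b^2}{4+b^2}=\delta .$$
Finally, by Bernoulli's inequality,
$$\frac1\tau=1+\frac2{1+\delta}\cdot\frac2{\kappa-1}\le K^{-1/(1+\delta)} .\qquad\square$$

*Numerical example*

The table evaluates our examples for the three thresholds used in [1]. The fourth column is the left side of (2) divided by the cycle length $n+1$, and the fifth is $2/(1+\delta)$. Both are rounded upward and are valid for every $\kappa$.

| $\delta$ | $h$ | $n$ | bound on the gain, quadratic case | bound on the gain, non-linear case |
|---|---|---|---|---|
| 0.99 | 0.3435 | 8 | 3.58 | 1.0051 |
| 0.999 | 0.1084 | 24 | 4.23 | 1.00051 |
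| 0.9999 | 0.0343 | 75 | 4.48 | 1.000051 |
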